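# Complexity of an active set algorithm for error estimation in nonlinear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Hager and Mico-Umutesi proposed an active set algorithm for minimizing a nonsmooth error estimator over the multipliers, and proved that it terminates. Its complexity in exact arithmetic is analyzed here. With $m$ equality constraints and $n\ge 25m$ nonnegative variables, the worst-case number of cycles (major iterations) lies between $(n/17m)^m$ and $1+(2en/m)^m$. The lower bound holds even for reaching the first stationary iterate. Slow termination can also be typical. For $n=6K+1$, a problem is constructed on which the algorithm needs at least $2^{n/6}$ cycles to stop, near the solution, along all but a fraction $2^{-n}$ of the feasible directions. Both lower bounds use well-conditioned convex quadratic programs, with starting multipliers supplied by the convex error estimator. From the same start, near a KKT point with independent active gradients and $n_0$ degenerate indices, there are at most $2^{n_0}$ cycles.

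**Keywords** Error bounds · KKT conditions · Active set algorithm · Lower complexity bounds · Degeneracy · Threshold networks

## 1 Introduction

An error estimate should be cheaper to evaluate than the underlying problem is to solve. For a system of equations or an unconstrained problem, one residual or one gradient is enough. When constraints are present, multipliers have to be chosen first, and this is an optimization problem in its own right. We study its cost for the program

$$\min\{f(\mathbf x):\ \mathbf h(\mathbf x)=\mathbf 0,\ \mathbf x\ge \mathbf 0\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $\mathbf h:\mathbb R^n\to\mathbb R^m$ are continuously differentiable.

Let $\mathcal L=f+\boldsymbol\lambda^{\mathsf T}\mathbf h-\boldsymbol\mu^{\mathsf T}\mathbf x$. Hager and Mico-Umutesi [7] analyze the estimators given by

$$E_0^2=\|\nabla_x\mathcal L\|^2+\|\mathbf h\|^2+(\boldsymbol\mu^{\mathsf T}\mathbf x)^2,\qquad 
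E_1^2=\|\nabla_x\mathcal L\|^2+\|\mathbf h\|^2+\sum_i\min\{x_i,\mu_i\}^2,$$

where $E_0$ is restricted to $\mathbf x,\boldsymbol\mu\ge\mathbf 0$. Using the stability theory of Hager and Gowda [6], they show that $E_1$ locally bounds the primal-dual error under second-order sufficiency. The same is true of $E_0$ if strict complementarity also holds. For fixed $\mathbf x$, minimizing $E_0^2$ is a convex quadratic program, and we call any solution a *convex start*. For the nonconvex function $E_1^2$, they give an active set algorithm and suggest running it from a convex start. Theorem 6.1 in [7] states that the algorithm reaches a stationary point in finitely many steps. Its proof counts index sets, which gives a bound of order $2^n$ on the number of major iterations, or *cycles*.

Our aim is to find out how far this theorem can be improved. All our examples have the form

$$\min\{\tfrac12\mathbf z^{\mathsf T}\mathbf Q\mathbf z:\ \mathbf B\mathbf z+\mathbf s=\mathbf 1,\ \mathbf x=(\mathbf z,\mathbf s)\ge\mathbf 0\},\qquad 0.7\,\mathbf I\preceq\mathbf Q\preceq1.5\,\mathbf I,\quad \|\mathbf B\|\le 0.01.\tag{1.2}$$

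The unique solution is $\mathbf z=\mathbf 0$, $\mathbf s=\mathbf 1$, and the multipliers vanish. The linear independence constraint qualification (LICQ) and second-order sufficiency hold, while strict complementarity fails. This is the situation for which $E_1$ was designed.

We obtain three results.

1. For fixed $m\ge1$, the worst-case number of cycles is $\Theta(n^m)$. This many may pass before any iterate is stationary (Theorems 2.1 and 5.2).
2. The experiments in [7] sample feasible points at random on small spheres around the solution. For $n=6K+1$, we construct a problem (1.2) on which such a sample of $\mathbf z$ forces at least $2^{n/6}$ cycles before the algorithm stops, with probability at least $1-2^{-n}$ (Theorem 4.1).
3. Near a KKT point satisfying LICQ, a convex start leads to at most $2^{n_0}$ cycles, where $n_0$ counts the indices that violate strict complementarity (Theorem 2.2). The preceding example needs at least $2^{n_0/3}$.

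We know of no earlier lower bound for this algorithm. Multiplier problems based on the min function also occur in Oberlin and Wright [10], where the purpose is to identify active constraints. Exponential examples are known for other active set methods. De Loera et al. [3] treat Wolfe's minimum norm point algorithm, and Bach et al. [2] treat convex maximization under every pivot rule. Those methods move through a complicated polytope, whereas the multiplier problem considered here is unconstrained.

The closest results concern alternating minimization. Vattani [12] gives an exponential example for $k$-means. Arthur and Vassilvitskii [1] give a lower bound $\Omega(n/d)^{d+1}$ for the iterative closest point method on $n$ points in dimension $d$. Our upper bound uses cell counting, as in Inaba et al. [9].

Our lower bounds make the algorithm simulate a symmetric threshold network. The idea of building counters from such networks is due to Goles and Olivos [5] and Haken and Luby [8]; see also Papp [11]. Here the interaction matrix must be positive semidefinite, and further requirements arise. For the second result, the counter must keep working when each unit is independently rescaled over an exponentially wide range. For the first, the matrix must have rank $m$ while the run has length of order $n^m$. We construct one counter for each purpose.

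Section 2 recalls the algorithm and derives the upper bounds. Section 3 develops the simulation, and Sects. 4 and 5 construct the counters. Two small runs are traced in Sect. 6.

**Notation** *Gradients of scalar functions are columns, and $\nabla\mathbf h$ is the Jacobian. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The $j$th coordinate vector is $\mathbf e_j$, and $\mathbf 1$ is the vector of ones. All arithmetic is exact.*

## 2 Upper bounds for the number of cycles

Fix $\mathbf x\ge\mathbf 0$ and put $\mathbf r(\boldsymbol\lambda)=\nabla f(\mathbf x)+\nabla\mathbf h(\mathbf x)^{\mathsf T}\boldsymbol\lambda$. Up to a constant, $E_1^2$ equals

$$F(\boldsymbol\lambda,\boldsymbol\mu)=\sum_{i=1}^n\left[(r_i(\boldsymbol\lambda)-\mu_i)^2+\min\{x_i,\mu_i\}^2\right].$$

For an index set $\mathcal U$, define

$$G_{\mathcal U}=\|\mathbf r-\boldsymbol\mu\|^2+\sum_{i\in\mathcal U}\mu_i^2+\sum_{i\notin\mathcal U}\min\{x_i,\mu_i\}^2,\qquad
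H_{\mathcal U}=\|\mathbf r-\boldsymbol\mu\|^2+\sum_{i\in\mathcal U}\mu_i^2+\sum_{i\notin\mathcal U}x_i^2.$$

The algorithm of [7] begins with $\mathcal U=\{i:\mu_i<x_i\}$ and proceeds as follows.

> **Step 1.** Find a minimizer $(\bar{\boldsymbol\lambda},\bar{\boldsymbol\mu})$ of $H_{\mathcal U}$.
>
> **Step 2.** Move to a global minimizer of $G_{\mathcal U}$ on the ray from the current iterate through $(\bar{\boldsymbol\lambda},\bar{\boldsymbol\mu})$.
>
> **Step 3.** If $\mu_i<x_i$ for some $i\notin\mathcal U$, add all such indices to $\mathcal U$ and return to Step 1.
>
> **Step 4.** Minimize $F$ over each $\mu_i$ in turn, keeping its value if it is already optimal. Reset $\mathcal U=\{i:\mu_i<x_i\}$.
>
> **Step 5.** Stop if Step 4 did not decrease $F$. Otherwise return to Step 1.

A *cycle* ends at each execution of Step 5. Since Step 3 only enlarges $\mathcal U$, a cycle executes Step 1 at least once and at most $n+1$ times.

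For fixed $\boldsymbol\lambda$, the minimizer of $H_{\mathcal U}$ over $\boldsymbol\mu$ is

$$\mu_i=r_i/2\quad(i\in\mathcal U),\qquad \mu_i=r_i\quad(i\notin\mathcal U).\tag{2.1}$$

The problems in Step 4 are independent of each other. The candidates are $\mu_i=r_i/2$, with value $r_i^2/2$ when $r_i\le2x_i$, and $\mu_i=r_i$, with value $x_i^2$ when $r_i\ge x_i$. Hence the unique minimizer is

$$\mu_i=r_i/2<x_i\ \text{ if } r_i<\sqrt2\,x_i,\qquad \mu_i=r_i>x_i\ \text{ if } r_i>\sqrt2\,x_i.\tag{2.2}$$

When $r_i=\sqrt2\,x_i$, both candidates are optimal.

Some care is needed with descent. The inequality $G_{\mathcal U}\le H_{\mathcal U}$ in (6.1) of [7] can fail when $\mu_i<-x_i$ for some $i\notin\mathcal U$, so we do not use it. We have $F\le G_{\mathcal U}$ everywhere, and $G_{\mathcal U}=H_{\mathcal U}$ wherever $\mu_i\ge x_i$ for all $i\notin\mathcal U$. All three functions agree at the start of a cycle. Step 2 does not increase $G_{\mathcal U}$, and Step 3 does not change its value at the current iterate. Thus, if $F_k$ is the value at the start of cycle $k$, every iterate of that cycle has $F\le F_k$.

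Consider the last line search in a cycle, so that both of its endpoints satisfy $\mu_i\ge x_i$ outside $\mathcal U$. For such an index,

$$\min\{x_i,\mu_i'\}^2\le x_i^2+(\mu_i'-\mu_i)^2\quad\text{for every }\mu_i'.$$

So $G_{\mathcal U}$ is bounded above by a smooth function that agrees with $H_{\mathcal U}$ to first order at the new iterate. The new iterate therefore satisfies the first-order condition for minimizing the convex function $H_{\mathcal U}$ on the ray. The ray contains $(\bar{\boldsymbol\lambda},\bar{\boldsymbol\mu})$, and we conclude that

$$\text{the iterate entering Step 4 minimizes } H_{\mathcal U}.\tag{2.3}$$

Let $\mathcal U_k$ be the set in (2.3) for cycle $k$, and let $v_k=\min H_{\mathcal U_k}$. If the algorithm continues, Step 4 strictly decreases $F$. Hence

$$F_1\ge v_1>F_2\ge v_2>\cdots,\tag{2.4}$$

and the sets $\mathcal U_k$ are distinct.

A bound in terms of $m$ requires a comparison with the set at the *start* of the cycle. Call a cycle *full* if the iterate entering Step 4 satisfies $F\le\min H_{\mathcal U}$ for that starting set $\mathcal U$. By (2.3), a cycle is full if Step 3 adds no index. It is also full if its first Step 1 gives $\bar\mu_i\ge-x_i$ for all $i\notin\mathcal U$, since then $G_{\mathcal U}\le H_{\mathcal U}$ at $(\bar{\boldsymbol\lambda},\bar{\boldsymbol\mu})$.

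Associate with each cycle $k\ge2$ the sign vector of $\mathbf r(\boldsymbol\lambda)-\sqrt2\,\mathbf x$ at its start. Let $\mathcal U$ be its starting set. By (2.1) and (2.2), $\min_{\boldsymbol\mu}F=\min_{\boldsymbol\mu}H_{\mathcal U}$ at every $\boldsymbol\lambda$ with this sign vector. A later cycle $k'$ with the same sign vector would have $F_{k'}\ge\min H_{\mathcal U}$, which is impossible if cycle $k$ is full.

The number of sign vectors of $n$ affine functions on $\mathbb R^m$ is at most $\sum_{j=0}^m2^j\binom nj$. This follows by induction, since a new hyperplane splits each face it crosses into three; see [4]. We have proved the following.

**Theorem 2.1** *For $n\ge m\ge1$, any $\mathbf x\ge\mathbf 0$ and any starting multipliers, the algorithm performs at most $2^n$ cycles. The number of full cycles is at most*

$$1+\sum_{j=0}^m2^j\binom nj\le1+(2en/m)^m.$$

**This is narrower than the upper bound announced in the abstract and in item 1 of the introduction.** The bound $1+(2en/m)^m$, and hence the order $\Theta(n^m)$, is proved for full cycles. For all cycles we prove only $2^n$. The lower bounds are unaffected, and every cycle counted in them is full.

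Next, suppose that $(\mathbf x^*,\boldsymbol\lambda^*,\boldsymbol\mu^*)$ is a KKT point satisfying LICQ, and let $\mathbf x\to\mathbf x^*$. At a convex start, $E_0\le E_0(\mathbf x,\boldsymbol\lambda^*,\boldsymbol\mu^*)\to0$. Since $\min\{x_i,\mu_i\}^2\le x_i\mu_i$ there, $F_1\le E_0^2+E_0\to0$.

All iterates have $F\le F_1$. Uniformly over the iterates, it follows that $\nabla_x\mathcal L\to\mathbf 0$ and that $\mu_i\to0$ whenever $x_i^*>0$. By LICQ, the iterates tend uniformly to $(\boldsymbol\lambda^*,\boldsymbol\mu^*)$. So for $\mathbf x$ near $\mathbf x^*$, every set $\mathcal U$ contains the indices with $x_i^*>0$ and omits those with $\mu_i^*>0$. Together with (2.4), this gives the local bound.

**Theorem 2.2** *Let LICQ hold at a KKT point, and let $n_0$ be the number of indices with $x_i^*=\mu_i^*=0$. For all $\mathbf x\ge\mathbf 0$ near $\mathbf x^*$, the algorithm stops within $2^{n_0}$ cycles from any convex start. Each cycle executes Step 1 at most $n_0+1$ times.*

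In particular, one linear system suffices locally under strict complementarity. We also record a bound on the time needed to reach a stationary iterate, as opposed to the time needed to stop.

**Proposition 2.3** *If $\mathbf x>\mathbf 0$, at most $2F_1/\min_ix_i^2$ cycles enter Step 4 at a nonstationary point of $F$.*

*Proof* By (2.3), the iterate satisfies (2.1). If $\mu_i<x_i$ on $\mathcal U$ and $\mu_i>x_i$ outside $\mathcal U$, then $F=H_{\mathcal U}$ nearby and $\nabla F=\mathbf 0$. Otherwise there are two cases.

*Case 1:* $r_i\ge2x_i$ for some $i\in\mathcal U$. Step 4 lowers the $i$th term of $F$ from at least $2x_i^2$ to $x_i^2$.

*Case 2:* $r_i=x_i$ for some $i\notin\mathcal U$. Step 4 lowers that term from $x_i^2$ to $x_i^2/2$.

In both cases the nonnegative function $F$ decreases by at least $\min_i x_i^2/2$. □

## 3 Simulation of a threshold network

From now on the problem is (1.2). Let $\mathbf g=\mathbf Q\mathbf z$, and let $\mathbf b_i$ be the columns of $\mathbf B$. The residual for $z_i$ is $r_i=g_i+\mathbf b_i^{\mathsf T}\boldsymbol\lambda$, and the residual for the slack $s_j$ is $\lambda_j$.

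Suppose that $\mathcal U$ contains all slack indices. The slack terms of $H_{\mathcal U}$ are $(\lambda_j-\mu)^2+\mu^2\ge\lambda_j^2/2$, where $\mu$ is the multiplier of $s_j$. So $H_{\mathcal U}$ is strictly convex, and

$$H_{\mathcal U}(\boldsymbol\lambda,\boldsymbol\mu)-\min H_{\mathcal U}\ge\tfrac12\|\boldsymbol\lambda-\bar{\boldsymbol\lambda}\|^2.\tag{3.1}$$

By (2.1), with the sums restricted to the $\mathbf z$ indices,

$$\Big(\mathbf I+\sum_{i\in\mathcal U}\mathbf b_i\mathbf b_i^{\mathsf T}\Big)\bar{\boldsymbol\lambda}=-\sum_{i\in\mathcal U}g_i\mathbf b_i.\tag{3.2}$$

The line search is global and might jump to a distant piece of $F$. We first exclude this.

**Lemma 3.1** *Suppose that $\mathcal U$ contains all slack indices and that, for each $i\notin\mathcal U$,*

$$0\le r_i(\boldsymbol\lambda)-\mu_i\le0.01x_i\quad\text{and}\quad r_i(\bar{\boldsymbol\lambda})\ge1.03x_i,$$

*where $(\boldsymbol\lambda,\boldsymbol\mu)$ is the current iterate. Then Step 2 returns $(\bar{\boldsymbol\lambda},\bar{\boldsymbol\mu})$, and Step 3 adds no index.*

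*Proof* Parametrize the ray by $\tau\ge0$, with $\tau=1$ at $(\bar{\boldsymbol\lambda},\bar{\boldsymbol\mu})$. For $i\notin\mathcal U$, (2.1) gives

$$r_i(\boldsymbol\lambda(\tau))-\mu_i(\tau)=(1-\tau)(r_i(\boldsymbol\lambda)-\mu_i)\le0.01x_i.$$

If $\mu_i(\tau)<x_i$, then $r_i(\boldsymbol\lambda(\tau))<1.01x_i$, and so $x_i\le50|\mathbf b_i^{\mathsf T}(\boldsymbol\lambda(\tau)-\bar{\boldsymbol\lambda})|$. Only these indices contribute to $H_{\mathcal U}-G_{\mathcal U}$, each by at most $x_i^2$. By (3.1), on the whole ray,

$$H_{\mathcal U}-G_{\mathcal U}\le2500\|\mathbf B\|^2\|\boldsymbol\lambda(\tau)-\bar{\boldsymbol\lambda}\|^2\le\tfrac12(H_{\mathcal U}-\min H_{\mathcal U}).$$

Thus $G_{\mathcal U}>\min H_{\mathcal U}$ except at $(\bar{\boldsymbol\lambda},\bar{\boldsymbol\mu})$. At that point $\bar\mu_i\ge x_i$ outside $\mathcal U$, so $G_{\mathcal U}=\min H_{\mathcal U}$. □

A *network* with $d$ units consists of vectors $\mathbf v_1,\dots,\mathbf v_d\in\mathbb R^m$, a symmetric $d\times d$ matrix $\mathbf C$, and a vector $\mathbf a\in\mathbb R^d$. Given positive *weights* $\mathbf p\in\mathbb R^d$, the *field* of unit $i$ at $\mathbf y\in\mathbb R^m$ is

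$$\varphi_i(\mathbf y)=\mathbf v_i^{\mathsf T}\mathbf y+(\mathbf C\mathbf p)_i+a_i.$$

For sets of units $W_1,\dots,W_T$, put $\mathbf y_0=\mathbf 0$ and $\mathbf y_k=\sum_{i\in W_k}p_i\mathbf v_i$. The units in $W_k$ are *on* at time $k$. The sets form a *run with margin* $\gamma>0$ if, for $1\le k<T$, we have $W_1\subseteq W_{k+1}\ne W_k$ and

$$\varphi_i(\mathbf y_k)\ge\gamma\quad(i\in W_{k+1}),\qquad\varphi_i(\mathbf y_k)\le-\gamma\quad(i\notin W_{k+1}).$$

To keep the iterates nonstationary, we allow a finite, possibly empty, family $\Psi$ of affine functions on $\mathbb R^m$, called *sensors*. A sensor $\psi$ is *low* at time $0$ if $\psi(\mathbf y_0)\le0.95$. It is low at time $k\ge1$ if $\psi(\mathbf y_k)\le1.35$. We use the following conditions.

- **S1.** For $0\le k\le T$, every $\psi(\mathbf y_k)$ lies in $(-\infty,0.95]\cup[1.05,1.35]\cup[2.05,\infty)$.
- **S2.** For $1\le k\le T$, a sensor that is not low at time $k-1$ has $\psi(\mathbf y_k)\ge1.05$.
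- **S3.** For $1\le k\le T$, some sensor that is low at time $k-1$ has $\psi(\mathbf y_k)\ge2.05$.

We now build the quadratic program. The vector $\mathbf z$ has a reference component $z_0$, a component $z_i$ for each unit, and a component $z_\psi$ for each sensor. Thus $n=1+d+|\Psi|+m$. Let $\rho_i=1/2$ for $i\in W_1$ and $\rho_i=1$ otherwise. Choose a small rational $\delta>0$ and a rational $\omega$ with $|\omega-\sqrt2|\le\delta^3$. Define

$$\begin{aligned}\tfrac12\mathbf z^{\mathsf T}\mathbf Q\mathbf z={}&\frac\omega2\Big(z_0^2+\sum_{i=1}^d\rho_iz_i^2+\sum_\psi z_\psi^2\Big)-\omega\delta^2\Big(\frac12\sum_{i,l=1}^dC_{il}z_iz_l+z_0\sum_{i=1}^da_iz_i\Big)\\&+\delta^2z_0\sum_\psi(\psi(\mathbf 0)-\omega)z_\psi,\\[2pt]
\mathbf b_0={}&\mathbf 0,\qquad\mathbf b_i=-\delta\mathbf v_i/\rho_i,\qquad\mathbf b_\psi=\delta\nabla\psi/\omega.\end{aligned}\tag{3.3}$$

The program does not depend on the weights. They enter through the point at which the error is estimated:

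$$z_0=t,\qquad z_i=tp_i,\qquad z_\psi=\delta^2t,\qquad\mathbf s=\mathbf 1-\mathbf B\mathbf z,\qquad0<t\le\delta^2.\tag{3.4}$$

Let $L\ge2$ bound $n$, $1/\gamma$, all $p_i$ and $1/p_i$, and the absolute values of all coefficients of the network and sensors.

**Proposition 3.2** *There is an absolute constant $c$ with the following property. Suppose that $W_1,\dots,W_T$ is a run with margin $\gamma$, that S1 and S2 hold, and that $\delta\le L^{-c}$. Then (3.3) is of the form (1.2), and the point (3.4) is feasible. From any convex start at this point, the algorithm performs at least $T$ cycles, and the first $T$ are full. If S3 also holds, every iterate before Step 4 of cycle $T$ has a nonzero partial derivative of $F$.*

*Proof* Every constant implied by $O(\cdot)$ below is at most a fixed power of $L$. We have $\|\mathbf B\|=O(\delta)$, and $\mathbf Q$ is within $O(\delta^2)$ of a diagonal matrix with entries $\omega$ and $\omega/2$. So the bounds in (1.2) hold, and $s_j\ge1/2$.

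Write $\boldsymbol\lambda=\omega\delta t\,\mathbf y$. Differentiating (3.3) gives

$$r_i=\omega z_i-\omega\delta^2t\,\varphi_i(\mathbf y)\quad(i\notin W_1),\qquad r_\psi=z_\psi\,\psi(\mathbf y).\tag{3.5}$$

For $\mathbf y=O(1)$, we also have

$$r_i=\omega z_i/2+O(\delta^2t)\quad(i\in W_1),\qquad r_0=\omega t+O(\delta^2t).\tag{3.6}$$

*The convex start.* Only sensor components of $\mathbf g$ can be negative, and they are $O(\delta^2t)$. Take $\boldsymbol\lambda=\mathbf 0$, zero slack multipliers, and $\mu_i=\max\{g_i,0\}$ elsewhere. This gives $E_0=O(\delta^2t+t^2)=O(\delta^2t)$.

At a convex start, therefore, $w=\boldsymbol\mu^{\mathsf T}\mathbf x=O(\delta^2t)$. Since $s_j\ge1/2$, the slack multipliers are $O(\delta^2t)$. The slack components of $\mathbf r-\boldsymbol\mu$ then give $\boldsymbol\lambda=O(\delta^2t)$, that is, $\mathbf y=O(\delta)$. Optimality in $\mu_i\ge0$ gives

$$\mu_i=\max\{0,\ r_i-wx_i\}.$$

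With (3.5), (3.6) and S1, this proves the case $k=1$ of the following statement.

> At the start of cycle $k$, the set $\mathcal U$ consists of the slacks, the units in $W_k$, the sensors low at time $k-1$, and possibly the index $0$. No $\mu_i$ equals $x_i$, and $0\le r_i-\mu_i\le0.01x_i$ outside $\mathcal U$.

*The induction.* Assume the statement for some $k\le T$. The right side of (3.2) is $\omega\delta t\,\mathbf y_k+O(\delta^3t)$, and the matrix on the left is $\mathbf I+O(\delta^2)$. Hence $\bar{\boldsymbol\lambda}$ corresponds to $\mathbf y=\mathbf y_k+O(\delta^2)$.

By (3.5), (3.6) and S2, Lemma 3.1 applies. The algorithm enters Step 4 at $(\bar{\boldsymbol\lambda},\bar{\boldsymbol\mu})$, and the cycle is full. For a unit $i\notin W_1$,

$$r_i(\bar{\boldsymbol\lambda})-\sqrt2\,z_i=-\omega\delta^2t\,\big(\varphi_i(\mathbf y_k)+O(\delta)\big).$$

Let $k<T$. By (2.2), Step 4 retains the slacks and $W_1$, selects exactly the units in $W_{k+1}$, and selects the sensors low at time $k$. It leaves $\mu_i=r_i$ outside the new set, and no $\mu_i$ equals $x_i$. Since $W_{k+1}\ne W_k$, some unit multiplier changes to its unique minimizer. So $F$ strictly decreases, and the statement holds for $k+1$.

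*Nonstationarity.* In cycle $k$, the sensor supplied by S3 lies in $\mathcal U$ and has $\bar\mu_\psi=r_\psi/2>z_\psi$. Thus $\partial F/\partial\mu_\psi=-r_\psi\ne0$ at the iterate entering Step 4. At the start of the cycle, $\mu_\psi<z_\psi$, so the starting iterate does not minimize the strictly convex function $H_{\mathcal U}$. Since $F=H_{\mathcal U}$ near that iterate, $\nabla F\ne\mathbf 0$ there. □

## 4 Slow termination at typical points

By (3.4), the weights are ratios of components of $\mathbf z$. To cover most points with one program, we need a run that is the same for a wide range of weights. Fix an integer $K\ge1$ and a rational $\eta\in(0,1)$. We construct a binary counter that works whenever $\eta\le p_i\le1/\eta$ for all $i$.

Put $d=m=3K$ and $\theta=\eta^2/(4d)$. Bit $j$ has a *request* unit $R_j=3j-2$, a *digit* unit $D_j=3j-1$, and a *pulse* unit $P_j=3j$. Define a symmetric matrix $\mathbf M$ with $M_{ii}=\theta^{8i}$. The table gives its nonzero entries below the diagonal, with $l$ ranging over $1,\dots,j-1$, and also gives $\mathbf a$.

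| Unit $i$ | Entries to the left of the diagonal | $a_i$ |
|---|---|---|
| $R_j$ | $M_{i,P_l}=-\theta^{8i-3}$ | $\theta^{8d+2}$ |
| $D_j$ | $M_{i,P_l}=-\theta^{8i-3},\quad M_{i,R_j}=\theta^{8i-2},\quad M_{i,R_l}=\theta^{8d+1}$ | $-\theta^{8i-1}$ |
| $P_j$ | $M_{i,D_j}=-\theta^{8i-3},\quad M_{i,R_j}=\theta^{8i-2},\quad M_{i,R_l}=-\theta^{8d+1}$ | $-\theta^{8i-1}$ |

The only nonzero entries of $\mathbf C$ are $C_{D_j,R_l}=C_{R_l,D_j}=-\theta^{8d+1}$ for $l<j$.

For $i\ne l$, we have $|M_{il}|\le\theta\sqrt{M_{ii}M_{ll}}$. Since $d\theta<1$, the matrix $\mathbf M$ is positive definite. Choose vectors $\mathbf v_i\in\mathbb R^m$ with $\mathbf v_i^{\mathsf T}\mathbf v_l=M_{il}$. If $\chi_l\in\{0,1\}$ indicates whether unit $l$ is on, the fields are

$$\varphi_i=\sum_{l=1}^d(M_{il}\chi_l+C_{il})p_l+a_i.$$

Each of these $d+1$ terms is zero or is a signed power of $\theta$ times a number in $[\eta,1/\eta]$. Suppose that the nonzero terms with the smallest exponent $\alpha$ all have one sign. Then $\varphi_i$ has that sign, and

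$$|\varphi_i|\ge\theta^\alpha(\eta-d\theta/\eta)\ge\tfrac34\eta\,\theta^{8d+2}.\tag{4.1}$$

Reading the terms in order of increasing exponent gives the state at the next time.

- (a) $D_j$ will be on exactly when $R_j$ is on and no $P_l$ with $l<j$ is on.
- (b) $P_j$ will be on exactly when $R_j$ is on and $D_j$ is off.
- (c) If some $P_l$ with $l<j$ is on, then $R_j$ will be off. Otherwise, if $R_j$ is on, its diagonal term keeps it on.
- (d) Suppose that $R_j$, $D_j$, $P_j$ and all $P_l$ with $l<j$ are off. Then $R_j$ will be on exactly when $D_l$ is on and $P_l$ is off for every $l>j$.

In (d), all the large terms vanish regardless of the weights. What remains is the positive constant $\theta^{8d+2}$, together with a negative term of exponent $8d+1$ for each later digit that is off and each later pulse that is on.

Call a state *settled* if all pulses are off and each $R_j$ agrees with $D_j$. Its digits represent an integer, with $D_K$ least significant. Suppose that some digit is off, and let $D_j$ be the last such digit. Rules (a)–(d) give the next three steps.

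1. $R_j$ turns on. Earlier requests that are off are blocked by $D_j$.
2. $D_j$ and $P_j$ turn on. The earlier requests stay blocked, since $D_j$ was still off.
3. $P_j$ turns off, as do all later requests and digits. The earlier requests stay blocked, since $P_j$ was on.

The new state is settled and represents the next integer. Starting from $W_1=\emptyset$, we obtain a run of length $T=3(2^K-1)+1$ that is the same for all permitted weights.

Round the $\mathbf v_i$ to rational vectors so that each inner product changes by at most $\theta^{8d+3}$. Each field changes by at most $\eta\theta^{8d+2}/4$. By (4.1), the run keeps the margin $\gamma=\eta\theta^{8d+2}/2$.

Proposition 3.2 now applies without sensors. One value of $L$, with $\log L=O(K\log(K/\eta)+K)$, serves for all permitted weights, and so does one value of $\delta$. Every nonzero $\mathbf z\ge\mathbf 0$ with $\|\mathbf z\|\le\delta^2$ and $\min_iz_i\ge\eta\max_iz_i$ has the form (3.4).

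Finally, let $\mathbf z$ be uniform on the nonnegative part of a sphere centered at $\mathbf 0$. For $i\ne l$, the ratio $z_i/z_l$ is distributed as the absolute value of a ratio of independent standard Gaussians. Hence $\Pr(z_i<\eta z_l)=(2/\pi)\arctan\eta\le\eta$. A union bound over pairs completes the proof of the following result.

**Theorem 4.1** *For every $K\ge1$ and rational $\eta\in(0,1)$, there are a problem (1.2) with $n=6K+1$ variables and a radius $R>0$ with the following properties.*

*(i) Every $\mathbf z\ge\mathbf 0$ with $\|\mathbf z\|\le R$ is feasible, with $\mathbf s=\mathbf 1-\mathbf B\mathbf z$.*

*(ii) If also $\mathbf z\ne\mathbf 0$ and $\min_iz_i\ge\eta\max_iz_i$, the algorithm performs at least $3\cdot2^K-2\ge2^{n/6}$ cycles from any convex start.*

*(iii) On each sphere $\|\mathbf z\|=R'$ with $0<R'\le R$, the points in (ii) make up a fraction at least $1-n^2\eta$ of the feasible points.*

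*The data are rational, with bit length polynomial in $K$ and the bit length of $\eta$.*

Taking $\eta=2^{-n}/n^2$ gives the probability stated in the introduction. Here $n_0=3K+1$, so the number of cycles is at least $2^{n_0/3}$. The exponential dependence in Theorem 2.2 is therefore necessary, even on average over the point.

Theorem 4.1 concerns the time to stop. In these cycles the iterates entering Step 4 are already local minimizers of $F$, and the coordinate search keeps finding better ones. By Proposition 2.3, a long delay of stationarity requires some components of $\mathbf x$ to be very small compared with $\sqrt{F_1}$. In the next section the sensors provide them.

## 5 A lower bound of order $n^m$

We now construct a counter with one stage for each equality constraint. Fix integers $m\ge1$ and $q\ge2$, and put

$$N=3q,\qquad\epsilon=\frac1{2N},\qquad\kappa=1.1\epsilon^2,\qquad\beta=0.1+\kappa(N+0.1).$$

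Since $N\ge6$, we have $\kappa(N+5)\le0.1$. For $1\le i\le N$, let $\sigma_i=(-1)^{\lceil i/3\rceil-1}$, and let $\pi_i=-1,0,1$ for $i\equiv1,2,0\pmod3$ respectively. The function

$$S(\nu)=-3+2\sum_{i=1}^{\nu}\sigma_i,\qquad 0\le\nu\le N,$$

takes the successive values $-3,-1,1,3,1,-1,-3,\dots$. It changes sign between $i-1$ and $i$ exactly when $\pi_i=0$.

There are $m$ *wheels*, and wheel $j$ has units $(j,1),\dots,(j,N)$. In the *position* $\boldsymbol\nu\in\{0,\dots,N\}^m$, unit $(j,i)$ is on when $i\le\nu_j$. The *drive* of wheel $j$ is $\xi_j$, where $\xi_1=1$ and $\xi_j=S(\nu_{j-1})$ for $j\ge2$. Take $\mathbf p=\mathbf 1$, $\mathbf C=\mathbf 0$, and

$$\mathbf v_{ji}=\epsilon^j(\mathbf e_j+1.1\,\epsilon\,\sigma_i\mathbf e_{j+1}),\qquad\mathbf e_{m+1}=\mathbf 0.$$

Introduce the affine coordinates

$$u_1=2y_1/\epsilon-N+1.1,\qquad u_j=2y_j/\epsilon^j-N-3.3\quad(j\ge2).$$

When $\mathbf y$ is the sum of the vectors that are on in position $\boldsymbol\nu$,

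$$u_j=2\nu_j-N+1.1\,\xi_j.\tag{5.1}$$

Now $\mathbf v_{ji}^{\mathsf T}\mathbf y$ differs from $\frac12\epsilon^{2j}(u_j+\kappa\sigma_iu_{j+1})$ by a constant, with the last term absent for $j=m$. We can therefore choose $\mathbf a$ so that $\varphi_{ji}=\frac12\epsilon^{2j}\hat\varphi_{ji}$, where

$$\hat\varphi_{ji}=[u_j-2i+N+1]+[\kappa\sigma_iu_{j+1}-\pi_i\beta],\tag{5.2}$$

and the second bracket is omitted for $j=m$.

Wheel $j$ is *at rest* if $\nu_j=N$ and $\xi_j>0$, or if $\nu_j=0$ and $\xi_j<0$. A position is *regular of depth* $J$ if the wheels not at rest are exactly $1,\dots,J$, and $\nu_j\equiv-\xi_j\pmod3$ for $j<J$. Induction on $j$ then gives $|\xi_j|=1$ for $j\le J$. The *front unit* of such a wheel is $(j,\nu_j+1)$ if $\xi_j=1$, and $(j,\nu_j)$ if $\xi_j=-1$.

**Proposition 5.1** *In a regular position of depth $J\ge1$, every $|\hat\varphi_{ji}|\ge\kappa$, and only the front unit of wheel $J$ changes state. The resulting position is regular.*

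*Proof* By (5.1), the first bracket in (5.2) equals $2(\nu_j-i)+1+1.1\xi_j$. Also $\kappa|u_{j+1}|\le0.1-\kappa$ and $\beta\le0.2$, so the second bracket has absolute value at most $0.3$. For a front unit, the first bracket is $0.1\xi_j$, and the unit changes state exactly when $\xi_j\hat\varphi_{ji}>0$.

*Case 1:* $(j,i)$ is not a front unit. The first bracket is at least $1.9$ if the unit is on and at most $-1.9$ if it is off. The unit keeps its state.

*Case 2:* $(j,i)$ is a front unit, and either $j=m$ or $\nu_j\not\equiv-\xi_j\pmod3$. Either the second bracket is absent or $\xi_j\pi_i\le0$. Hence $\xi_j\hat\varphi_{ji}\ge\kappa$.

*Case 3:* $(j,i)$ is a front unit, $j<m$, and $\nu_j\equiv-\xi_j\pmod3$. Then $\pi_i=\xi_j$ and $\xi_{j+1}=\xi_j\sigma_i$, so

$$\xi_j\hat\varphi_{ji}=0.1+\kappa\xi_{j+1}u_{j+1}-\beta=\kappa\left[\xi_{j+1}(2\nu_{j+1}-N)-N+1\right].$$

This equals $\kappa$ if wheel $j+1$ is at rest, and is at most $-\kappa$ otherwise.

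By Case 3, the wheels $j<J$ are blocked. By Cases 2 and 3, wheel $J$ moves from $\nu_J$ to $\nu_J+\xi_J$.

Let $(J,i)$ be the unit that changes. If $J=m$ or $\pi_i\ne0$, no drive changes sign, and the new position is regular of depth $J$ or $J-1$. If $J<m$ and $\pi_i=0$, then $\xi_{J+1}$ changes sign and the new $\nu_J$ is congruent to $-\xi_J$. The later drives are unchanged, so the position is regular of depth $J+1$. □

The position $\boldsymbol\nu=\mathbf 0$ is regular of depth $1$. From it, wheel $1$ makes one traversal of $N$ moves. Each traversal of a wheel $j<m$ passes $q$ units with $\pi_i=0$. Each of them forces a complete traversal of wheel $j+1$ before wheel $j$ moves again. The total number of moves is

$$T=N(1+q+\dots+q^{m-1})\ge3q^m.$$

Let $W_k$ be the set of units that are on after $k$ moves. Then $W_1=\{(1,1)\}$, and this unit stays on. So $W_1,\dots,W_T$ is a run with margin $\gamma=\kappa\epsilon^{2m}/2$.

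It remains to supply the sensors. For each $\ell\in\{-N-2,-N,\dots,N+2\}$, include

$$\psi=1.5+u_1-\ell\qquad\text{and}\qquad\psi=1.7\pm\tfrac12(u_j-\ell),\quad2\le j\le m.$$

Along the run, sensors of the first kind are nondecreasing and take values in $0.6+2\mathbb Z$. They satisfy S1 and S2. Each move of wheel $1$, including the first move of the run, takes one of them from $0.6$ to $2.6$. This gives S3 for those moves.

For the second kind, put $\hat u_j=2\nu_j-N+\xi_j$. Then $\hat u_j-\ell$ is odd, and by (5.1),

$$|\psi-(1.2+I)|\le0.15,\qquad I=\tfrac12\big(1\pm(\hat u_j-\ell)\big)\in\mathbb Z.$$

This gives S1. A move changes each $\hat u_j$ by $0$ or $\pm2$, so it changes $I$ by at most one. This gives S2 for $k\ge2$, and for $k=1$ unless $I=0$ initially. Initially $\hat u_j=-N-3<\ell$, so $I=0$ can occur only with the plus sign. The first move decreases no $\hat u_j$, and S2 holds in this case too.

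Now consider a move of a wheel $j\ge2$, which occurs at a time $k\ge2$. Take $\ell$ midway between the old and new values of $\hat u_j$, and take the sign of the move. This sensor passes from $I=0$ to $I=1$, which proves S3.

The number of variables is

$$1+mN+(2m-1)(N+3)+m\le m(9q+7).$$

Given $n\ge25m$, choose $q=\lfloor(n/m-7)/9\rfloor\ge2$. Then $n/m<9q+16\le17q$. To reach exactly $n$ variables, add units with $\mathbf v_i=\mathbf 0$ and $a_i=-1$, which never turn on. Proposition 3.2 applies with $\log L=O(m\log n)$ and gives the following result.

**Theorem 5.2** *For every $m\ge1$ and $n\ge25m$, there is a problem (1.2) with $n$ variables, $m$ equality constraints and rational data of polynomial bit length, together with an open feasible segment ending at its solution, with the following property. At every point of the segment and from every convex start, the algorithm completes at least*

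$$\left(\frac n{17m}\right)^m$$

*full cycles before any iterate is a stationary point of $F$.*

Here we used $T-1\ge q^m$. With Theorem 2.1, this shows that the worst-case number of full cycles is $\Theta(n^m)$ for each fixed $m$.

The delay in stopping does not depend on how Step 4 selects coordinates. If the sensors are omitted, Proposition 5.1 leaves only one improvable unit multiplier at each stage. Any rule that minimizes over a nonempty subset of the improvable coordinates either keeps $W_k$ or replaces it by $W_{k+1}$. It therefore also needs at least $T$ cycles.

## 6 Examples

For $K=2$, the counter of Sect. 4 passes through the ten sets

$$\begin{gathered}\emptyset,\quad\{R_2\},\quad\{R_2,D_2,P_2\},\quad\{R_2,D_2\},\quad\{R_1,R_2,D_2\},\quad\{R_1,D_1,P_1,R_2,D_2\},\\ \{R_1,D_1\},\quad\{R_1,D_1,R_2\},\quad\{R_1,D_1,R_2,D_2,P_2\},\quad\{R_1,D_1,R_2,D_2\}.\end{gathered}$$

For $K=50$, the same construction gives a problem with $301$ variables that requires more than $3\times10^{15}$ cycles.

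For $m=q=2$, the counter of Sect. 5 makes the $18$ moves

$$(0,0)\to(1,0)\to(2,0)\to\cdots\to(2,6)\to(3,6)\to(4,6)\to(5,6)\to\cdots\to(5,0)\to(6,0).$$

At the position $(2,\nu_2)$, the front unit of the first wheel has $\hat\varphi_{13}=\kappa(2\nu_2-11)$. The first wheel therefore waits until the second has reached $\nu_2=6$.

## 7 Conclusions

The finite termination theorem of [7] cannot be improved to a polynomial bound. This remains true for well-conditioned convex quadratic programs, from the suggested starting multipliers, and arbitrarily close to the solution. With $m$ fixed, $\Omega(n^m)$ cycles can precede the first stationary iterate, and this order is sharp for full cycles. When $m$ grows with $n$, stopping can take exponentially long along all but an exponentially small fraction of the feasible directions. Under LICQ, the local worst case from a convex start is $2^{\Theta(n_0)}$ cycles, so the cost is governed by the failure of strict complementarity.

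The error bounds of [7] are not affected. Proposition 2.3 suggests testing for stationarity before Step 4, which removes the delay in Theorem 4.1 but not the one in Theorem 5.2. We have not shown that the number of cycles that are not full is $O(n^m)$. Our problem data are also tuned to the threshold $\sqrt2$ in (2.2), and we make no claim about random perturbations of the problem itself.
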